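# Signal detection in inverse problems: when is the direct problem enough?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We test $f=0$ in the model $Y=Tf+\sigma\xi$, where $T$ is a compact operator. The size of an alternative can be measured by $\|Tf\|$ (the direct problem) or by $\|f\|$ (the inverse problem). Laurent, Loubes and Marteau proved, for four families of ellipsoids and spectra, that every minimax test for the direct problem is minimax for the inverse problem. We give a necessary and sufficient condition for this property, for arbitrary monotone spectra and weights and for all $\ell_p$ bodies, $0<p\le\infty$. When the property fails, we find the exact order of the loss. We also identify the bodies for which it holds whatever the spectrum, and the spectra for which it holds whatever the body. For $p<2$ it fails by a power of $\sigma$ in the classical mildly ill-posed case. The converse property never holds.

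## 1 Introduction

Signal detection is the simplest testing question in a statistical inverse problem. One observes
$$Y=Tf+\sigma\xi, \tag{1}$$
where $T:\mathcal X\to\mathcal Y$ is a compact injective operator between real separable Hilbert spaces and $\xi$ is a Gaussian white noise. The hypotheses $f=0$ and $Tf=0$ coincide. It is therefore tempting to treat (1) as a direct model and never invert the operator.

Laurent, Loubes and Marteau [7, Theorem 3.1] justified this for ellipsoids with weights $a_k\asymp k^s$ or $e^{\nu k^s}$ and singular values $b_k\asymp k^{-t}$ or $e^{-\gamma k}$, with $s<1$ when both sequences are exponential. In these four cases, every minimax test for the direct problem is minimax for the inverse one, and the converse is false. They left $\ell_p$ bodies open.

Marteau and Mathé [9, Theorem 4.1] extended the argument to source sets, bounding the inverse radius of a test in terms of its direct radius by interpolation. Autin, Clausel, Freyermuth and Marteau [1, Proposition 4.1] compared the maxisets of the direct and inverse $\chi^2$ tests under a condition of the form $\sum_{j\le k}b_j^{-4}\gtrsim kb_k^{-4}$. Schluttenhofer and Johannes [10] gave conditions under which a particular direct test attains the inverse rate. To our knowledge, no necessary and sufficient condition for the conclusion of [7] has been given, even for ellipsoids.

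We give such a condition for all $\ell_p$ bodies, with no regularity assumption on the monotone sequences $a$ and $b$. It rests on a general fact: a minimax test can be made blind to any prescribed signal below the minimax radius, and still remain minimax.

Section 2 sets up the framework and Section 3 states the main results. Section 4 presents the rates and tests used in the proofs. Section 5 treats the usual examples and Section 6 contains some remarks. All proofs are in Section 7.

## 2 Direct and inverse detection: the framework

Fix $\alpha,\beta>0$ with $\alpha+\beta<1$. A test is a $\{0,1\}$-valued measurable function $\Phi$ of $Y$. It has level $\alpha$ if $P_0(\Phi=1)\le\alpha$, and it *misses* $f$ if $P_f(\Phi=0)>\beta$. On a class $\mathcal F\subset\mathcal X$, its separation radii for $H_0^{IP}:f=0$ and $H_0^{DP}:Tf=0$ are
$$\rho^{IP}(\Phi)=\sup\{\|f\|: f\in\mathcal F,\ \Phi\text{ misses }f\},\qquad \rho^{DP}(\Phi)=\sup\{\|Tf\|: f\in\mathcal F,\ \Phi\text{ misses }f\}.$$
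The minimax radii $\rho^{IP}_\sigma$ and $\rho^{DP}_\sigma$ are their infima over level-$\alpha$ tests.

The symbols $\lesssim$ and $\asymp$ hide constants that do not depend on $\sigma\in(0,1)$ or on the running index. A family $(\Phi_\sigma)$ of level-$\alpha$ tests is *minimax for $H_0^{IP}$* if $\rho^{IP}(\Phi_\sigma)\lesssim\rho^{IP}_\sigma$, and similarly for $H_0^{DP}$.

**Definition 2.1** *The transfer property holds if every family that is minimax for $H_0^{DP}$ is minimax for $H_0^{IP}$.*

We call $\mathcal F$ *admissible* if it is bounded, spans an infinite-dimensional space, and satisfies $\lambda\mathcal F\subset\mathcal F$ for $|\lambda|\le1$ and $\mathcal F+\mathcal F\subset K\mathcal F$ for some $K\ge1$. Sobolev, Hölder and Besov balls that are bounded in $\mathcal X$ are examples. The usual modulus of continuity of the inverse operator is
$$\omega(\delta)=\sup\{\|f\|: f\in\mathcal F,\ \|Tf\|\le\delta\}.$$
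It satisfies $\omega(C\delta)\le C\omega(\delta)$ for $C\ge1$.

## 3 Transfer of optimality under smoothness constraints

Let $(\phi_j)_{j\ge1}$ be an orthonormal basis of $\mathcal X$, and write $\theta_j=(f,\phi_j)$. We assume that, for a positive non-increasing sequence $b_j\to0$ and a constant $C_T\ge1$,
$$C_T^{-2}\sum_j b_j^2\theta_j^2\le\|Tf\|^2\le C_T^2\sum_j b_j^2\theta_j^2\qquad\text{for all } f. \tag{2}$$
The singular value decomposition satisfies (2) with $C_T=1$ and gives observations $Y_j=b_j\theta_j+\sigma\epsilon_j$. This is the setting of [7], which we call the *diagonal case*. Condition (2) also holds in a sufficiently regular wavelet basis when $\|Tf\|$ is equivalent to a Sobolev norm of negative order.

For $0<p\le\infty$ and a positive non-decreasing sequence $a$, let
$$\mathcal E_{a,p}=\{f:\ \|(a_j\theta_j)_j\|_{\ell_p}\le1\}.$$
The radius of the body is absorbed into $a$. The maximum of $(\sum_{j\ge k}\theta_j^2)^{1/2}$ over $\mathcal E_{a,p}$ is
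$$\tau_k=\frac1{a_k}\quad(p\le2),\qquad \tau_k=\Big(\sum_{j\ge k}a_j^{-q}\Big)^{1/q}\quad\Big(p>2,\ \frac1q=\frac12-\frac1p\Big). \tag{3}$$
We assume that $\tau_k\to0$. The body is then compact and admissible.

For $p<2$, define $\kappa$ by $1/\kappa=1/p-1/2$. For $\rho>0$, set
$$\Psi_{a,b}(\rho)=\sum_{j:\ \tau_j\ge\rho}\Big(\frac{\sigma}{b_j\rho}\Big)^4e^{-z_j^2},\qquad z_j=\frac{b_ju_j}{\sigma},\qquad u_j=\begin{cases}\rho\,(a_j\rho)^{\kappa/2}&p<2,\\ 0&p\ge2.\end{cases} \tag{4}$$
The function $\rho^4\Psi_{a,b}(\rho)$ is non-increasing and left-continuous, and it is positive exactly on $(0,\tau_1]$. With $c_k=a_k/b_k$, we can therefore define
$$r_{a,b}(\sigma)=\max\{\rho:\Psi_{a,b}(\rho)\ge1\},\qquad \Omega(\delta)=\max_k\Big(\frac{\delta}{b_k}\wedge\tau_k\Big),\qquad \Lambda(\sigma)=\frac{\Omega(r_{c,1}(\sigma))}{r_{a,b}(\sigma)}. \tag{5}$$
Here $r_{c,1}$ is obtained by replacing $a$ by $c$, and $b$ by the constant sequence $1$, in (3) and (4).

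**Theorem 3.1** *Assume (2), and let $\mathcal F=\mathcal E_{a,p}$ with $0<p\le\infty$.*

*(i) Every family minimax for $H_0^{DP}$ satisfies $\rho^{IP}(\Phi_\sigma)\lesssim\Lambda(\sigma)\rho^{IP}_\sigma$, and some such family satisfies $\rho^{IP}(\Phi_\sigma)\asymp\Lambda(\sigma)\rho^{IP}_\sigma$. Hence the transfer property holds if and only if $\Lambda$ is bounded on $(0,1)$.*

*(ii) For $p\ge2$, the transfer property holds if and only if there is $C\ge1$ such that*
$$\sum_{j:\ \tau_j\ge\tau_k/C}b_j^{-4}\ \ge\ \frac{k\,b_k^{-4}}{C}\qquad\text{for all }k\ge1. \tag{6}$$

*(iii) Let $h(k)=2k$ if $p\ge2$, and $h(k)=2^k$ if $p<2$.*

- *Given $a$, the transfer property holds for every $b$ if and only if $\sup_k\tau_k/\tau_{h(k)}<\infty$.*
- *Given $b$, it holds for every $a$ if and only if $\sup_k b_k/b_{h(k)}<\infty$.*

*(iv) For all $a$, $b$ and $p$, some family is minimax for $H_0^{IP}$ and not for $H_0^{DP}$.*

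For an ellipsoid, the sum in (6) runs over $\{j:a_j\le Ca_k\}$. Thus the conclusion of [7] holds on Sobolev ellipsoids for every spectrum, and for mildly ill-posed operators on every ellipsoid. For $p<2$, doubling is replaced by exponentiation, and both of these statements become false.

Parts (i) and (iv) come from the following result, which requires no relation between the class and the operator.

**Theorem 3.2** *Let $T$ be compact and injective, and let $\mathcal F$ be admissible.*

*(i) Every family minimax for $H_0^{DP}$ satisfies $\rho^{IP}(\Phi_\sigma)\lesssim\omega(\rho_\sigma^{DP})$, and some such family satisfies $\rho^{IP}(\Phi_\sigma)\ge\omega(\rho_\sigma^{DP})/2$. Hence the transfer property holds if and only if $\omega(\rho^{DP}_\sigma)\lesssim\rho^{IP}_\sigma$.*

*(ii) Some family minimax for $H_0^{IP}$ satisfies $\rho^{DP}(\Phi_\sigma)/\rho^{DP}_\sigma\to\infty$ as $\sigma\to0$.*

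The upper bound in (i) is the argument of [7, Lemma 3.2] and [9]. Its sharpness, and part (ii), rely on the next lemma. For a continuous norm $\|\cdot\|_*$ on $\mathcal X$, let $\rho^*(\Phi)$ and $\rho^*_\sigma=\rho_\sigma^*(T)$ denote the radii of Section 2 measured in that norm.

**Lemma 3.3** *Let $\mathcal F$ be admissible. There is $C=C(\alpha,\beta,K)$ such that, for every $\sigma$ and every $f_0\in\mathcal F$ with $\|f_0\|_*\le\rho^*_\sigma$, some level-$\alpha$ test $\Phi$ misses $f_0$ and satisfies $\rho^*(\Phi)\le C\rho_\sigma^*$.*

## 4 Rates and explicit tests on $\ell_p$ bodies

To apply Theorem 3.2, we need the rates up to constants for arbitrary sequences.

**Proposition 4.1** *Under the assumptions of Theorem 3.1,*
$$\rho^{IP}_\sigma\asymp r_{a,b}(\sigma),\qquad\rho^{DP}_\sigma\asymp r_{c,1}(\sigma),\qquad\omega(\delta)\asymp\Omega(\delta),$$
*with constants depending only on $\alpha,\beta,p$ and $C_T$.*

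For $p=2$ these rates are essentially those of [2, 8]. For $p<2$, the non-asymptotic bounds in those papers leave a gap that is at least logarithmic, while [5] gives the rates for polynomial and exponential sequences. We therefore include a proof. It uses three-point priors as in [6] and a thresholded $\chi^2$ statistic in the spirit of [4]. A formula resembling (4) appears in [3] for exactly sparse vectors.

In the diagonal case, the test is as follows. Let $g_z(x)=(|x|-\sqrt2 z)_+^2$ and $\epsilon\sim N(0,1)$. Take $\rho=2r_{a,b}(\sigma)$ in (4), and set
$$S=\sum_{j:\ \tau_j\ge\rho}\frac{\sigma^2}{b_j^2}\big\{g_{z_j}(Y_j/\sigma)-\mathbb Eg_{z_j}(\epsilon)\big\},\qquad \Phi^{a,b}=\mathbf 1\big\{S>(1+\sqrt{12/\alpha})\rho^2\big\}. \tag{7}$$
Its direct counterpart is $\Phi^{c,1}$. Let also $\Phi_D$ be the level-$\alpha$ $\chi^2$ test based on $\sum_{j\le D}Y_j^2$. These ordinary direct tests already incur the full loss $\Lambda$.

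**Proposition 4.2** *Consider the diagonal case.*

*(i) For every $p$, the test $\Phi^{c,1}$ is minimax for $H_0^{DP}$, and $\rho^{IP}(\Phi^{c,1})\asymp\Lambda(\sigma)\rho_\sigma^{IP}$.*

*(ii) For $p\ge2$, $\inf_D\rho^{IP}(\Phi_D)\asymp\Lambda(\sigma)\rho^{IP}_\sigma$.*

For $p\ge2$ this gives a dichotomy. Either all minimax direct tests are minimax for $H_0^{IP}$, or no choice of cut-off makes the direct $\chi^2$ test minimax for $H_0^{IP}$.

## 5 Examples

**Corollary 5.1** *Let $s,t,\nu,\gamma>0$, with $s>1/2-1/p$ in the first row. The transfer property on $\mathcal E_{a,p}$ holds exactly as follows.*

| | $b_k\asymp k^{-t}$ | $b_k\asymp\exp(-\gamma k^t)$ |
|---|---|---|
| $a_k\asymp k^s$ | if and only if $p\ge2$ | always |
| $a_k\asymp\exp(\nu k^s)$ | always | if and only if $s<t$ and $s\le1$ |

*In the upper left case with $p<2$, put $E=(s+t)(2s+2t+1/p)$. As $\sigma\to0$,*
$$\Lambda(\sigma)\asymp\begin{cases}\sigma^{-t/(\kappa E)}&\text{if }s\kappa>2t,\\ \sigma^{-s/(2E)}\,(\log(1/\sigma))^{-s/(2s+2t)}&\text{if }s\kappa\le2t.\end{cases}$$
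*In the lower right case with $s=t=1$, $\Lambda(\sigma)\asymp(\log(1/\sigma))^{\nu/(4\nu+4\gamma)}$ for every $p$.*

Theorem 3.1 of [7] corresponds to $p=2$, with $t=1$ in the second column. Its restriction $s<1$ is thus necessary. For an example of polynomial loss, take $p=1$, $a_k=k^2$ and $b_k=k^{-1}$. The inverse rate is $\sigma^{9/14}$, but the minimax direct test $\Phi^{c,1}$ achieves only $\sigma^{13/21}$.

## 6 Concluding remarks

Whether a minimax direct test can be trusted depends on the geometry of the class as well as on the degree of ill-posedness. For $p\ge2$, mild ill-posedness is enough. For $p<2$ it is not. The direct radius is then set by signals with many small coefficients. A direct test may miss a single high-frequency coefficient with the same value of $\|Tf\|$ and a much larger value of $\|f\|$.

When transfer fails, a direct and an inverse test can still be combined into one that is minimax for both problems, as noted in [7]. Our results concern rates. They do not address exact constants or adaptation.

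## 7 Proofs

### 7.1 Technical tools

The first two lemmas are versions of standard devices: the second moment method [2, 6], and the duplication of a Gaussian observation by adding independent noise. They hold for any bounded operators. Put $\lambda_0=\sqrt{1-\alpha-\beta}/6$.

**Lemma 7.1** *Let $F$ be a symmetric random element of $\mathcal X$, let $F'$ be an independent copy, and put $Z=(TF,TF')/\sigma^2$. Assume that $\mathbb Ee^Z\le4$, and that $\mathbb P(F\in G)\ge1/16$ for a Borel set $G=-G$. Then, for $0<\lambda\le\lambda_0$, every level-$\alpha$ test misses an element of $\lambda G$.*

PROOF. Let $\bar P$ be the mixture of the $P_{\lambda F}$ given $F\in G$. By symmetry and the inequality $\cosh(\lambda^2x)-1\le\lambda^4(\cosh x-1)$,
$$\chi^2(\bar P,P_0)=\mathbb E[\cosh(\lambda^2Z)-1\mid F,F'\in G]\le256\lambda^4\,\mathbb E[\cosh Z-1]\le768\lambda^4.$$
Hence $\bar P(\Phi=0)\ge1-\alpha-\sqrt{768}\,\lambda^2>\beta$. ∎

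Taking $F=\pm f$ with $f\in\mathcal F$ and $\|Tf\|\le\sigma$ gives
$$\rho_\sigma^{IP}\ge\lambda_0\,\omega(\sigma). \tag{8}$$
The same argument shows that every radius $\rho^*_\sigma$ is bounded away from zero for $\sigma\ge\sigma_0>0$. Since $\mathcal F$ is bounded, it is enough to compare radii for small $\sigma$.

The level-$\alpha$ $\chi^2$ test for a $N(\mu,\sigma^2I_D)$ vector satisfies
$$\|\mu\|\le\lambda_0\sigma D^{1/4}\ \Longrightarrow\ \mu\text{ is missed}\ \Longrightarrow\ \|\mu\|\le C(\alpha,\beta)\,\sigma D^{1/4}. \tag{9}$$
For the first implication, apply Lemma 7.1 to independent coordinates $\pm\sigma D^{-1/4}$ and use rotation invariance. The second follows from Chebyshev's inequality, since the normalized statistic has mean $D+\|\mu\|^2/\sigma^2$ and variance $2D+4\|\mu\|^2/\sigma^2$.

**Lemma 7.2** *Let $\mathcal F$ be admissible, and suppose that $\|T'f\|\le M\|Tf\|$ for all $f$, with $M\ge1$. For every $\eta>0$, there are $L=L(\alpha,\beta,\eta,K,M)$ and a level-$\eta$ test $\Delta$ in model (1) such that $P_f(\Delta=0)\le\eta$ for all $f\in K\mathcal F$ with $\|f\|_*>L\rho^*_\sigma(T')$.*

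PROOF. Write $T'=MUT$ with $\|U\|\le1$. Let $\xi_0,\dots,\xi_n$ be independent auxiliary white noises, and let $\bar\xi=n^{-1}\sum_{i\ge1}\xi_i$. Set
$$Y^{(i)}=n^{-1/2}\big\{UY+\sigma(I-UU^*)^{1/2}\xi_0\big\}+\sigma(\xi_i-\bar\xi),\qquad 1\le i\le n.$$
A covariance computation shows that these are independent observations of $T'(f/(M\sqrt n))$ in white noise of level $\sigma$. For $n\ge K^2$ and $f\in K\mathcal F$, the signal $f/(M\sqrt n)$ lies in $\mathcal F$.

Take a level-$\alpha$ test $\Phi$ for the operator $T'$ with radius at most $2\rho_\sigma^*(T')$. Reject when the average of the $\Phi(Y^{(i)})$ exceeds $(\alpha+1-\beta)/2$. With $L=2M\sqrt n$, Chebyshev's inequality bounds both error probabilities by $n^{-1}(1-\alpha-\beta)^{-2}$. Choose $n$ so that this is at most $\eta/2$.

Finally, let $\Delta=1$ when the conditional probability of rejection given $Y$ exceeds $1/2$. By Markov's inequality, both errors of $\Delta$ are at most $\eta$. ∎

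**Lemma 7.3** *For $z\ge0$, let $Q_z(\mu)=\mathbb Eg_z(\mu+\epsilon)-\mathbb Eg_z(\epsilon)$. Then $0\le Q_z(\mu)\le\mu^2$, and $Q_z(\mu)\ge\mu^2/8$ if $|\mu|\ge3z$. Moreover,*
$$\operatorname{Var}g_z(\mu+\epsilon)\le4Q_z(\mu)+4e^{-z^2}.$$

PROOF. We have $Q_z(0)=Q_z'(0)=0$ and $Q_z''(\mu)=2\,\mathbb P(|\mu+\epsilon|>\sqrt2z)$. The latter lies in $[0,2]$, and is at least $1$ when $|\mu|\ge\sqrt2z$. Hence $(|\mu|-\sqrt2z)_+^2/2\le Q_z(\mu)\le\mu^2$, which gives the first two claims.

Since $(g_z')^2=4g_z$, the Gaussian Poincaré inequality bounds the variance by $4\,\mathbb Eg_z(\mu+\epsilon)$. Finally,
$$\mathbb Eg_z(\epsilon)=\frac{2}{\sqrt{2\pi}}\int_0^\infty x^2e^{-(x+\sqrt2z)^2/2}\,dx\le e^{-z^2}.\qquad∎$$

### 7.2 Proof of Proposition 4.1

Let $Bf=(b_j\theta_j)_j$. Lemma 7.2, applied in both directions with $\eta=\alpha\wedge\beta$, gives $\rho^*_\sigma(T)\asymp\rho^*_\sigma(B)$. The norms $\|Tf\|$ and $\|Bf\|$ are equivalent, and so are the two moduli. We may thus assume that we are in the diagonal case.

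**The modulus.** For each $k$, the body contains an element supported on $\{j\ge k\}$ with norm $(\delta/b_k)\wedge\tau_k$. It satisfies $\|Tf\|\le\delta$, so $\omega\ge\Omega$.

Conversely, let $k$ be the last index with $\delta/b_k\le\tau_k$. If $f\in\mathcal E_{a,p}$ and $\|Tf\|\le\delta$, then $\|f\|^2\le\delta^2/b_k^2+\tau_{k+1}^2\le2\Omega(\delta)^2$. If there is no such index, then $\|f\|\le\tau_1=\Omega(\delta)$.

We now prove $\rho^{IP}_\sigma\asymp r_{a,b}$. We do not use $b_j\to0$, so the proof also covers the direct problem, which is the case $(c,1)$. Write $J=\{j:\tau_j\ge\rho\}$. We have $u_j\le\rho$ on $J$, and $u_j^{2-p}=\rho^2a_j^p$ when $p<2$.

**Upper bound.** Let $\rho=2r_{a,b}$, so that $\Psi_{a,b}(\rho)<1$. For $j\in J$ and $x=b_j\rho/\sigma$, this forces $x^{-4}e^{-x^2}<1$, and hence $\sigma^2/b_j^2\le2\rho^2$. Lemma 7.3 then gives
$$0\le\mathbb E_fS\le\|f\|^2,\qquad\operatorname{Var}_fS\le8\rho^2\,\mathbb E_fS+4\rho^4.$$
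By Chebyshev's inequality,
$$P_f(\Phi^{a,b}=1)\le\alpha\quad\text{whenever }\|f\|\le\rho. \tag{10}$$

For $f\in\mathcal E_{a,p}$ we have $\sum_{j\notin J}\theta_j^2\le\rho^2$. When $p<2$ we also have
$$\sum_{j\in J,\ |\theta_j|<3u_j}\theta_j^2\le9\sum_ju_j^{2-p}|\theta_j|^p\le9\rho^2,$$
and when $p\ge2$ the sum on the left is empty. Therefore $\mathbb E_fS\ge(\|f\|^2-10\rho^2)/8$. By Chebyshev's inequality again, $f$ is not missed once $\|f\|\ge C(\alpha,\beta)\rho$.

**Lower bound for $p<2$.** Let $\rho=r_{a,b}$. For $j\in J$, let $w_j$ be the $j$-th term of (4) divided by $\Psi_{a,b}(\rho)\ge1$, so that $\sum_J w_j=1$. Put
$$v_j=u_j\vee\rho\sqrt{w_j}\le\rho,\qquad\pi_j=\rho^2w_j/v_j^2\le1.$$
Let $F$ have independent coordinates, equal to $\pm v_j$ with probability $\pi_j/2$ each for $j\in J$, and to zero otherwise.

The variable $X=\|F\|^2/\rho^2$ has mean $1$ and variance at most $\sum w_jv_j^2/\rho^2\le1$. The Paley–Zygmund and Markov inequalities give $\mathbb P(1/2\le X\le16)\ge1/8-1/16$. Moreover,
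$$\sum_j(a_j|F_j|)^p=\rho^{-2}\sum_ju_j^{2-p}|F_j|^p\le X.$$
So $F$ belongs to $G=\{f\in16^{1/p}\mathcal E_{a,p}:\|f\|^2\ge\rho^2/2\}$ with probability at least $1/16$.

Put $y_j=b_jv_j/\sigma$. Then $\pi_j^2y_j^4=w_j^2(b_j\rho/\sigma)^4\le w_je^{-z_j^2}$. Either $y_j=z_j$, or $\pi_j=1$ and so $y_j\le1$. In both cases $y_j^2\le z_j^2+1$. Using $\cosh x-1\le x^2e^x/2$ for $x\ge0$, we obtain
$$\mathbb Ee^Z=\prod_{j\in J}\big\{1+\pi_j^2(\cosh y_j^2-1)\big\}\le\exp\Big(\frac e2\sum_Jw_j\Big)\le4.$$
Lemma 7.1 with $\lambda=\lambda_0\wedge16^{-1/p}$ gives $\rho^{IP}_\sigma\ge\lambda\rho/\sqrt2$.

**Lower bound for $p\ge2$.** Let $\rho=r_{a,b}$ and $J=\{1,\dots,k\}$. Then $V=\sum_{j\le k}b_j^{-4}\ge\rho^4/\sigma^4$. The sequence $x_j=\rho b_j^{-2}V^{-1/2}$, $j\ge1$, is non-decreasing, and $\sum_{j\le k}x_j^2=\rho^2$. We claim that some $v\in\mathcal E_{a,p}$ satisfies $0\le v_j\le x_j$ and $\rho^2/2\le\|v\|^2\le\rho^2$.

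Since $\tau_k\ge\rho$, there is a non-negative $y\in\mathcal E_{a,p}$ supported on $\{j\ge k\}$ with $\|y\|=\rho$. Let $I=\{i:y_i>x_i\}$. If $\sum_Iy_i^2\le\rho^2/2$, take $v=y\mathbf 1_{I^c}$. Otherwise take $v=x\mathbf 1_J/\sqrt2$. This vector lies in the body because, for finite $p$,
$$\sum_{j\le k}(a_jx_j)^p\le a_k^px_k^{p-2}\rho^2\le2\sum_{i\in I}(a_iy_i)^p\le2.$$
For $p=\infty$, use instead $a_jx_j\le a_iy_i\le1$ for $j\le k$ and $i\in I$. This proves the claim.

Let $F$ be $v$ with independent random signs. Since $\sum b_j^4v_j^4\le\rho^4/V\le\sigma^4$, we have $\mathbb Ee^Z=\prod_j\cosh(b_j^2v_j^2/\sigma^2)\le e^{1/2}$. Lemma 7.1 gives $\rho_\sigma^{IP}\ge\lambda_0\rho/\sqrt2$. ∎

### 7.3 Proofs of Lemma 3.3 and Theorem 3.2

**Lemma 3.3.** Take $\Delta$ from Lemma 7.2, with $T'=T$ and $\eta=\alpha\wedge(\beta/2)$. Set
$$\Phi(Y)=\Delta(Y)\,\Delta(Y-Tf_0).$$
The first factor gives level $\alpha$. The second gives $P_{f_0}(\Phi=0)\ge1-\alpha>\beta$, so $f_0$ is missed.

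If $f\in\mathcal F$ and $\|f\|_*>(L+1)\rho_\sigma^*$, then $f$ and $f-f_0$ both lie in $K\mathcal F$ and have $*$-norm larger than $L\rho^*_\sigma$. Hence $P_f(\Phi=0)\le2\eta\le\beta$. ∎

**Theorem 3.2 (i).** If $\rho^{DP}(\Phi_\sigma)\le C\rho^{DP}_\sigma$, every missed $f\in\mathcal F$ satisfies $\|f\|\le\omega(C\rho_\sigma^{DP})\le C\omega(\rho^{DP}_\sigma)$.

Conversely, choose $f_0\in\mathcal F$ with $\|Tf_0\|\le\rho_\sigma^{DP}$ and $\|f_0\|\ge\omega(\rho_\sigma^{DP})/2$. Then apply Lemma 3.3 with $\|f\|_*=\|Tf\|$.

**Theorem 3.2 (ii).** The span of $\mathcal F$ equals $\bigcup_{\lambda>0}\lambda\mathcal F$, and the compact operator $T$ is not bounded below on it. So for every $A$ there is a non-zero $f\in\mathcal F$ with $\|f\|\ge A\|Tf\|$. Rescaling $f$ gives $\omega(\sigma)\ge A\sigma$ for small $\sigma$. By (8), $\rho_\sigma^{IP}/\sigma\to\infty$.

Given $\varepsilon>0$, choose a finite-rank orthogonal projection $\Pi$ with $\|(I-\Pi)T\|\le\varepsilon$. Consider the level-$\alpha/2$ $\chi^2$ test on $\Pi Y$, and the test of Lemma 7.2 for the norm $\|f\|$ with $T'=T$ and $\eta=(\alpha/2)\wedge\beta$. Reject when either of them rejects. By (9), a missed $f\in\mathcal F$ satisfies $\|\Pi Tf\|\le C_\varepsilon\sigma$ and $\|f\|\le L\rho_\sigma^{IP}$. Thus
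$$\rho_\sigma^{DP}\le C_\varepsilon\sigma+\varepsilon L\rho^{IP}_\sigma.$$
Since $L$ does not depend on $\varepsilon$, we get $\rho_\sigma^{DP}/\rho^{IP}_\sigma\to0$.

Now fix a non-zero $f_1\in\mathcal F$. Apply Lemma 3.3 with the norm $\|f\|$ to $f_0=(1\wedge\rho^{IP}_\sigma/\|f_1\|)f_1$. The resulting family is minimax for $H_0^{IP}$, and $\rho^{DP}(\Phi_\sigma)\ge\|Tf_0\|\gtrsim\rho_\sigma^{IP}$. ∎

### 7.4 Proof of Proposition 4.2

By Proposition 4.1, $\Lambda(\sigma)\rho^{IP}_\sigma\asymp\Omega(r_{c,1})\asymp\omega(\rho_\sigma^{DP})$.

**(i)** Section 7.2 shows that $\Phi^{c,1}$ is minimax for $H_0^{DP}$. By (10), it misses every $f$ with $\|Tf\|\le2r_{c,1}$, so its inverse radius is at least $\omega(2r_{c,1})$. Theorem 3.2 (i) gives the matching upper bound.

**(ii)** We begin with relations that hold for every $p$. Let $D_\sigma$ be the last index $k$ with $\sigma k^{1/4}\le b_k\tau_k$. It exists for small $\sigma$ and tends to infinity as $\sigma\to0$. Put
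$$W(\sigma)=\max_k\Big(\frac{\sigma k^{1/4}}{b_k}\wedge\tau_k\Big)=\frac{\sigma D_\sigma^{1/4}}{b_{D_\sigma}}\vee\tau_{D_\sigma+1}.$$
Let $\tau'$ be the sequence (3) built from $c$, so that $\tau'_k\le b_k\tau_k$. By (4), $r_{c,1}\le\max_k(\sigma k^{1/4}\wedge\tau_k')$, with equality for $p\ge2$. Separating the indices $k\le D_\sigma$ and $k>D_\sigma$ gives
$$r_{c,1}\le2\sigma D_\sigma^{1/4},\qquad W\le\Omega(2\sigma D_\sigma^{1/4})\le2W. \tag{11}$$

Now let $p\ge2$, and let $k$ attain the maximum defining $W$. Take $f\in\mathcal E_{a,p}$ supported on $\{j\ge k\}$ with $\|f\|=W$. Then $\|Tf\|\le\sigma k^{1/4}\wedge\tau_k'\le r_{c,1}$, so $W\le\omega(r_{c,1})$. Together with (11), this gives
$$\Lambda\asymp W/r_{a,b}\qquad(p\ge2). \tag{12}$$

Every $\Phi_D$ misses $\lambda_0f$. For $D<k$ this is because the first $D$ means vanish, and for $D\ge k$ it follows from (9). Hence $\rho^{IP}(\Phi_D)\ge\lambda_0W$ for all $D$.

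On the other hand, (9) gives $\rho^{IP}(\Phi_D)\lesssim\sigma D^{1/4}/b_D+\tau_{D+1}$. The right side is at most $2W$ for $D=D_\sigma$. ∎

### 7.5 Proof of Theorem 3.1

Parts (i) and (iv) follow from Theorem 3.2 and Proposition 4.1. The remaining statements concern only the sequences.

**Proof of (ii).** Assume (6), and let $k$ attain the maximum defining $W$. Then
$$\Psi_{a,b}(W/C)\ge C^3(\sigma/W)^4\,kb_k^{-4}\ge1.$$
So $r_{a,b}\ge W/C$, and $\Lambda$ is bounded by (12).

Conversely, suppose that $r_{a,b}\ge W/C$ for small $\sigma$, with $C\ge1$. For large $k$, take $\sigma=b_k\tau_kk^{-1/4}$. Then $W\ge\tau_k$, so
$$1\le\Psi_{a,b}(\tau_k/C)=\frac{C^4b_k^4}{k}\sum_{j:\ \tau_j\ge\tau_k/C}b_j^{-4}.$$
This implies (6) with constant $C^4$ for large $k$. Enlarging the constant covers the remaining indices.

**Proof of (iii) for $p\ge2$.** If $\tau_k\lesssim\tau_{2k}$, the indices $k\le j\le2k$ give (6). If $b_k\lesssim b_{2k}$, the indices $k/2\le j\le k$ give (6).

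Suppose that (6) holds for $a_k=k!$. Since $\tau_{k+1}/\tau_k\to0$, the sums $V_k=\sum_{j\le k}b_j^{-4}$ satisfy $V_k\ge kb_k^{-4}/C$ for large $k$. Hence $V_{k-1}\ge(1-C/k)V_k$, and so $V_{2k}\lesssim V_k$. It follows that $kb_{2k}^{-4}\lesssim V_{2k}\lesssim V_k\le kb_k^{-4}$, that is, $b_k\lesssim b_{2k}$.

Suppose now that $\tau_k/\tau_{2k}$ is unbounded. For each $n$, there are arbitrarily large $k\ge n$ with $\tau_k/\tau_{2k}\ge n^n$. Cover $[k,2k]$ by $n$ consecutive steps of length $\lceil k/n\rceil$. Along one of them, $\tau$ drops by a factor of at least $n$. We can therefore choose integers $k_n,l_n$ with
$$l_n\le2k_n/n,\qquad\tau_{k_n+l_n}\le\tau_{k_n}/n,\qquad k_{n+1}>k_n+l_n.$$
Let $b_j=1/n!$ for $k_n\le j<k_{n+1}$, and $b_j=1$ for $j<k_1$. For any $C$ and any $n>C$, the sum in (6) at $k=k_n$ is at most $(k_nn^{-4}+l_n)b_{k_n}^{-4}=o(k_nb_{k_n}^{-4})$. So (6) fails.

**Proof of (iii) for $p<2$: sufficiency.** Let $\delta=r_{c,1}$ and $N=\delta^2/\sigma^2$. For fixed $A$, $\Psi_{c,1}(A\sigma)\to\infty$ as $\sigma\to0$, so $N\to\infty$. Let $m$ be the last index with $c_m\delta\le1$. The inequality $\Psi_{c,1}(\delta)\ge1$ reads
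$$\sum_{j\le m}\zeta_j\ge N^2,\qquad\zeta_j=\exp\{-N(c_j\delta)^\kappa\}\in[e^{-N},1].$$
In particular $m\ge N^2$. The maximum defining $\Omega(\delta)$ is attained at some $k\in\{m,m+1\}$.

Assume that $a_{2^j}\le Ca_j$ for all $j$, and put $\rho=\Omega(\delta)/C$. For $k\le j\le2^k$ we have $a_j\rho\le1$ and $b_j\rho\le\delta$. Hence, for small $\sigma$,
$$\Psi_{a,b}(\rho)\ge(2^k-k)N^{-2}e^{-N}\ge(2^k-k)k^{-1}e^{-\sqrt k}\ge1.$$
So $\Lambda\le C$ for small $\sigma$.

Assume instead that $b_j\le Cb_{2^j}$ for all $j$. Put $l=\lceil\log_2m\rceil$ and $\rho=\delta/(2b_l)$. Since $b_l\le Cb_m\le C^2b_{m+1}$, we have $\Omega(\delta)\le\delta/b_{m+1}\le2C^2\rho$. For $l\le j\le m$, we have $b_j\rho\le\delta/2$ and $a_j\rho\le c_j\delta\le1$. Thus
$$\Psi_{a,b}(\rho)\ge16N^{-2}\sum_{j=l}^m\zeta_j.$$
If $l\le N^2/2$, the last sum is at least $N^2/2$. Otherwise $m>2^{N^2/2-1}$, and for small $\sigma$ the sum is at least $me^{-N}/2\ge N^2$. In both cases $r_{a,b}\ge\rho$, so $\Lambda\le2C^2$.

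**Proof of (iii) for $p<2$: necessity.** We first give a condition that makes $\Lambda$ unbounded. Suppose there is a sequence of triples $k<m\le m'$, with $k\to\infty$, such that $a$ is constant on $(k,m]$, $b$ is constant on $[m,m']$, and
$$c_m\ge k^{1/\kappa}c_k,\qquad\frac{b_m}{b_k}\to0,\qquad\frac{a_{m'+1}}{a_m}\to\infty,\qquad\log m'=o(\sqrt k). \tag{13}$$
Take $\delta=1/c_m$ and $\sigma=2\delta k^{-1/4}$, which tends to $0$. The indices $j\le k$ give $\Psi_{c,1}(\delta)\ge16\exp(-1/(4\sqrt k))\ge1$. Hence $\Omega(r_{c,1})\ge\Omega(\delta)\ge1/a_m$.

Fix $\lambda\in(0,1)$. Eventually, only indices $j\le m'$ contribute to $\Psi_{a,b}(\lambda/a_m)$. On $(k,m']$ we have $a_j\ge a_m$ and $b_j\ge b_m$. Therefore
$$\Psi_{a,b}(\lambda/a_m)\le16\lambda^{-4}\Big\{(b_m/b_k)^4+m'\exp(-\lambda^{2+\kappa}\sqrt k/4)\Big\}\to0.$$
So $\Lambda(\sigma)\ge1/\lambda$ eventually. As $\lambda$ is arbitrary, $\Lambda$ is unbounded.

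It remains to construct the triples. Let $d(k)=\lceil\exp(k^{1/3})\rceil$. For large $k$, we have $d(k)>k$ and $d(d(k))\ge2^k$.

If $b_k/b_{2^k}$ is unbounded, then so is $b_k/b_{d(k)}$. Choose $k_n$ with $k_{n+1}>d(k_n)>k_n$ and $b_{d(k_n)}/b_{k_n}\to0$. Define $a_1=1$. Set $a_{j+1}=j^{1/\kappa}a_j$ when $j$ is one of the $k_n$ or $d(k_n)$, and $a_{j+1}=a_j$ otherwise. The triples $(k_n,d(k_n),d(k_n))$ have all the required properties.

If $a_{2^k}/a_k$ is unbounded, choose in the same way $m_n\ge2$ with $m_{n+1}>d(m_n)>m_n$ and $a_{d(m_n)}/a_{m_n}\to\infty$. Define $b_1=1$. Set $b_j=j^{-1/\kappa}b_{j-1}$ when $j$ is one of the $m_n$, and $b_j=b_{j-1}$ otherwise. The triples $(m_n-1,m_n,d(m_n))$ have all the required properties. ∎

### 7.6 Proof of Corollary 5.1

Replacing $a$ and $b$ by equivalent sequences changes the quantities in (5) only by constant factors, so we take the exact sequences. Since $\rho^4\Psi(\rho)$ is non-increasing, $\Psi(\rho)\gtrsim1$ implies $r\gtrsim\rho$, and $\Psi(\rho)\lesssim1$ implies $r\lesssim\rho$. We write $D=D_\sigma$.

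**1st case: $a$ and $b$ polynomial.** For $p\ge2$, apply Theorem 3.1 (iii). For $p<2$, we recover from (4) the rates found in [5].

Suppose that $s\kappa>2t$. Define $x$ by $\sigma=x^{-s-t-1/(2p)}$, and put $\rho=\sigma x^{t+1/4}$. Then $\rho^{-1/s}\ge x$, and
$$\Psi_{a,b}(\rho)=\frac1x\sum_{j\le\rho^{-1/s}}(j/x)^{4t}\exp\{-(j/x)^{s\kappa-2t}\}\asymp1.$$
Hence $r_{a,b}\asymp\sigma x^{t+1/4}$. The same computation with exponents $(s+t,0)$ gives $r_{c,1}\asymp\sigma x^{1/4}$, for all $s$ and $t$.

Suppose that $s\kappa\le2t$. Given $A>0$, define $y>1$ by $y^{-2s-2t}=A\sigma^2\log y$. Then
$$\Psi_{a,b}(y^{-s})=(A\log y)^{-2}\sum_{j\le y}(j/y)^{4t}\exp\{-A(y/j)^{2t-s\kappa}\log y\}.$$
As $\sigma\to0$, this tends to $0$ for $A=1$. For $A=2^{-2t-1}$, the indices $j\ge y/2$ show that it tends to infinity. Hence $r_{a,b}\asymp(\sigma^2\log(1/\sigma))^{s/(2s+2t)}$.

Since $\Omega(\delta)\asymp\delta^{s/(s+t)}$, both formulas for $\Lambda$ follow.

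**2nd case: $a$ exponential and $b$ polynomial.** For $p\ge2$, apply Theorem 3.1 (iii). For $p<2$, take $\rho=\sigma D^{1/4}/b_D$. Then $\rho\le1/a_D$ and $\rho\asymp W$. For $D/4\le j\le D/2$, we have $(\sigma/(b_j\rho))^4\asymp1/D$ and $z_j^2\lesssim\sqrt D(a_j/a_D)^\kappa\to0$. Hence $r_{a,b}\gtrsim W$, and $\Lambda$ is bounded by (11).

**3rd case: $a$ polynomial and $b$ exponential.** For $j=2k$,
$$\tau_j\gtrsim\tau_k\qquad\text{and}\qquad b_j\lesssim k^{-1/4}b_k. \tag{14}$$
Thus $W(\sigma)\lesssim\Omega(\sigma)$. Also $\Omega(\sigma)\lesssim r_{a,b}$, by (8) and Proposition 4.1. Again $\Lambda$ is bounded by (11).

**4th case: $a$ and $b$ exponential.** Here $\tau_k\asymp k^{\eta}e^{-\nu k^s}$, where $\eta=0$ for $p\le2$ and $\eta=(1-s)_+/q$ for $p>2$.

If $s<t$ and $s\le1$, take $j=k+\lceil k^{1-s}\rceil$. Then $j^s-k^s\le2$ and $j^t-k^t\gtrsim k^{t-s}$. So (14) holds, and we conclude as in the third case.

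Otherwise $s>1$ or $t\le s$. Fix $C\ge1$, and let $m$ be the last index with $\tau_m\ge\tau_k/C$. For large $k$ we have $m\le2k$, and hence $m^s-k^s=O(1)$. If $s>1$, this forces $m=k$ for large $k$. If $t\le s$, it gives $m^t-k^t=O(1)$. In both cases $b_m\asymp b_k$, so
$$\sum_{j\le m}b_j^{-4}=o(mb_m^{-4})=o(kb_k^{-4}).$$
Thus (6) fails, and so does the transfer property for $p\ge2$.

For $p<2$, consider $\Psi_{c,1}(\sigma D^{1/4}/2)$. Its terms with $j\le D/2$ have $z_j^2\le\sqrt D(c_j/c_D)^\kappa\to0$, so it exceeds $1$ for small $\sigma$. By (11), $r_{c,1}\asymp\sigma D^{1/4}$ and $\Lambda\asymp W/r_{a,b}$. Now $W$ is the same as for $p=2$, and $r_{a,b}$ is no larger. So $\Lambda$ is unbounded.

Finally, let $s=t=1$. Then $\Omega(\delta)\asymp\delta^{\nu/(\nu+\gamma)}$ and $D\asymp\log(1/\sigma)$. Since $\sum_{j\le k}b_j^{-4}\asymp b_k^{-4}$, formula (4) gives $r_{a,b}\lesssim\Omega(\sigma)$, and (8) gives the reverse bound. Therefore, for every $p$,
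$$\Lambda\asymp\frac{\Omega(\sigma D^{1/4})}{\Omega(\sigma)}\asymp(\log(1/\sigma))^{\nu/(4\nu+4\gamma)}.\qquad∎$$
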